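\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\def\RR{\mathbb R}\def\Sp{\mathbb S}\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\va{\mathbf a}\def\vb{\mathbf b}\def\vg{\mathbf g}\def\vh{\mathbf h}
\def\vu{\mathbf u}\def\vv{\mathbf v}\def\vw{\mathbf w}\def\vx{\mathbf x}\def\vy{\mathbf y}
\def\mW{\mathbf W}\def\mH{\mathbf H}\def\mI{\mathbf I}\def\mG{\mathbf G}
\def\mGa{\boldsymbol\Gamma}
\def\tT{\boldsymbol{\mathcal T}}\def\tS{\boldsymbol{\mathcal S}}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cM{\mathcal M}
\def\cnt{\mathsf N}\def\eps{\varepsilon}\def\ii{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\detp}{\operatorname{det}_{+}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Counting Spurious Local Minima in the Tensor Sensing Model of
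Simultaneous Blind Deconvolution and Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian sensing of a tensor $\vx\circ\vx\circ\vh\in\RR^{N\times N\times K}$ has been proposed as a surrogate for simultaneous blind deconvolution and phase retrieval (BDPR). Its population risk has no spurious local minima, but it has a sphere of non-strict saddle points. This paper asks what that sphere becomes under $m$ measurements. For fixed $K\ge2$ and large $N$, we first show that it produces strict spurious local minima with high probability whenever $m\gg N$, however large $m$ is. We then count them. There are at least $(c_K-o(1))N^{(K-1)/6}$ when $m\gg N^{5/3}$, and this count is asymptotically exact when $m\gg N^3$. The constant $c_K>0$ is an explicit expectation for the Airy$_1$ point process. The results persist under measurement noise. If the two copies of $\vx$ are instead optimized separately, the spurious minima disappear as $m\to\infty$.
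\end{abstract}

\noindent\textbf{Keywords:} Tensor sensing, Geometric landscape, Spurious local minima, Kac--Rice formula, Airy point process

\section{Introduction}
Phase imaging with a partially coherent source requires recovering a field $\vx$ and source coefficients $\vh$ from blurred intensities. Li et al.~\cite{LTW} wrote this BDPR problem as the recovery of a rank-one tensor in which $\vx$ occupies two modes. Liang et al.~\cite{LQZL} replaced its sensing tensors by unstructured random ones. For this surrogate, they proved that spectrally initialized Riemannian gradient descent (RGD) converges linearly under a tensor restricted isometry property (TRIP). They also found all critical points of the population risk: the ground truth, and the non-strict saddles $\{\vx\perp\vx^\star,\ \vh=\mathbf 0\}$. Their guarantees for the empirical risk are local and do not concern these saddles.

For matrix sensing, a restricted isometry rules out spurious minima~\cite{BNS}. More generally, Mei et al.~\cite{MBM} and Li et al.~\cite{LTW2} transferred population landscapes to empirical ones. Both need the smallest Hessian eigenvalue to stay away from zero at critical points, which fails here. Wang et al.~\cite{WDJ} recently showed that the transfer can fail for a nonsmooth loss, where sharp minima form around a sphere of population saddles. Our loss is a polynomial, so that mechanism is absent.

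Local optima of random tensor objectives are usually counted with the Kac--Rice formula, following Fyodorov~\cite{Fyo} and Auffinger et al.~\cite{ABC}. Subag~\cite{Sub} proved concentration of critical point counts for pure spherical spin glasses. Ben Arous et al.~\cite{BMMN} and Auffinger et al.~\cite{ABL} treated spiked tensors, and McKenna~\cite{McK} treated bipartite models. In these works every mode is long, and the optima created by the noise are exponentially numerous. In BDPR the third mode is short, $K\ll N$, and the count is invisible on the exponential scale.

The closest work to ours comes from random matrix theory. Bao and Cipolloni~\cite{BC} studied the largest eigenvalue of $\cos\theta\,\mW_1+\sin\theta\,\mW_2$ for complex Wigner matrices. They located its decorrelation scale at $N^{-1/6\pm o(1)}$ and found the second-order asymptotics of its global extrema. Landon and Sosoe~\cite{LS} expressed the limit of $\sum_{j\ge2}(\lambda_1-\lambda_j)^{-1}$, centered and rescaled, through the Airy$_1$ process. We need a count of \emph{local} maxima, for any fixed number of matrices, and a matrix analogue of this sum appears as their Hessian.

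In this work, we determine what sampling does to the non-strict saddles. We prove the following.
\begin{itemize}
\item The number of local maxima of the largest eigenvalue, over unit combinations of $K$ independent GOE matrices, obeys a law of large numbers.
\item The surrogate has strict spurious local minima with high probability throughout the range $m\gg N$. In particular, no TRIP constant, however small, excludes them.
\item They number at least $(c_K-o(1))N^{(K-1)/6}$ for $m\gg N^{5/3}$. For $m\gg N^3$ we prove the matching upper bound, and the directions $\vh/\|\vh\|_2$ equidistribute on the hemisphere opposite to $\vh^\star$.
\item These conclusions hold under noise. Their persistence for large $m$ is caused by the shared factor.
\end{itemize}

{\bf Notation:} Throughout, $K\ge2$ is fixed, $k=K-1$, $n=N-1$ and $\eps=\sqrt{N/m}$. Constants $C$ may depend on $K$. We write $\Sp^k$ for the unit sphere of $\RR^K$, $|U|$ for surface measure, and $\omega_k$ for the volume of the unit ball of $\RR^k$. For a symmetric matrix, $\detp$ is its determinant if it is positive definite and zero otherwise. This function is monotone in the semidefinite order. The standard Gaussian density on $\RR^d$ is $\varphi_d$. We write $a\gg b$ for $a/b\to\infty$, and ``w.h.p.'' means with probability tending to one.

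\section{Preliminaries}
A GOE matrix of size $n$ is symmetric, with independent $\mathcal N(0,(1+\delta_{ij})/n)$ entries on and above the diagonal. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and put $\xi_j=n^{2/3}(\lambda_j-2)$. For each $J$, $(\xi_1,\dots,\xi_J)$ converges in law to the top $J$ points of the Airy$_1$ process $a_1>a_2>\cdots\to-\infty$~\cite{RRV}. Every moment of $\xi_1$ is bounded in $n$~\cite{LR}. Let $m_{\rm sc}(z)=(z-\sqrt{z^2-4})/2$. By~\cite[Theorem 1.1 and Remark 1.3]{BMP}, there is $\eta_0>0$ such that
\begin{equation}\label{local}
\Big\|\frac1n\sum_j\frac1{z-\lambda_j}-m_{\rm sc}(z)\Big\|_{L^q}\le\frac{C_q}{n\eta},
\qquad z=2+\ii\eta,\quad 0<\eta\le\eta_0,\quad q\ge1.
\end{equation}

We use Gaussian concentration, the Sudakov--Fernique inequality, the Kac--Rice formula~\cite[Chapter 6]{AW}, and two further Gaussian tools. Let $Z,Z'$ be independent standard Gaussian vectors and $Z^\rho=\rho Z+\sqrt{1-\rho^2}Z'$. Lipschitz functions satisfy the covariance identity~\cite{Cha}
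\begin{equation}\label{cov}
\Cov(\Phi(Z),\Psi(Z))=\int_0^1\E\ip{\nabla\Phi(Z)}{\nabla\Psi(Z^\rho)}\,d\rho.
\end{equation}
Let $\mathbf B$ be a standard Gaussian matrix with $p$ rows, and let $\psi$ be continuous on a compact set of unit vectors $\vv$. Gordon's inequality~\cite{Gor} gives
\begin{equation}\label{gordon}
\E\min_{\vv}\big(\|\mathbf B\vv\|_2+\psi(\vv)\big)\ge\E\chi_p+\E\min_{\vv}\big(\ip{Z'}{\vv}+\psi(\vv)\big).
\end{equation}

\section{Problem Formulation}
Let $\tT^\star=\vx^\star\circ\vx^\star\circ\vh^\star$, scaled so that $\|\vx^\star\|_2=\|\vh^\star\|_2=1$. Let $\cA:\RR^{N\times N\times K}\to\RR^m$ have i.i.d.\ $\mathcal N(0,1)$ entries, and let $\vy=\cA(\tT^\star)$. The surrogate of~\cite{LQZL} is
\begin{equation}\label{loss}
\min_{\|\vx\|_2=1,\ \vh\in\RR^K}\ g(\vx,\vh)=\frac1{2m}\|\cA(\vx\circ\vx\circ\vh)-\vy\|_2^2.
\end{equation}
A local minimum is \emph{spurious} if it is not global, and $(\pm\vx,\vh)$ is counted once. For $U\subset\Sp^k$, let $\cnt(U)$ be the number of spurious local minima with $\vh/\|\vh\|_2\in U$. Define
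\[
\Sp_-=\{\vu\in\Sp^k:\ip{\vu}{\vh^\star}\le0\}.
\]

The population risk
\[
\E g=\tfrac12+\tfrac12\|\vh\|_2^2-\ip{\vx}{\vx^\star}^2\ip{\vh}{\vh^\star}
\]
suggests why this hemisphere matters. On the equator $\vx\perp\vx^\star$, fitting the sampling fluctuations moves $\vh$ away from zero. If it moves into $\ip{\vh}{\vh^\star}<0$, the last term holds $\vx$ near the equator. To leading order, the best fit in a given direction of $\vh$ is the largest eigenvalue of a random matrix. We therefore study that eigenvalue first.

\section{The Gaussian Matrix Pencil}
Let $Z$ be a standard Gaussian linear functional on $\RR^{n\times n\times K}$. Define symmetric matrices $\mW(\vu)$ by
\begin{equation}\label{pencil}
Z(\vx\circ\vx\circ\vu)=\sqrt{n/2}\;\vx^\top\mW(\vu)\vx.
\end{equation}
Then $\mW(\vu)=\sum_i\vu(i)\mW_i$ with independent GOE matrices $\mW_i$. For $\vu\in\Sp^k$, let $\xi_j(\vu)$ be its rescaled eigenvalues. The largest eigenvalue fluctuates by $n^{-2/3}$ and its gradient has size $n^{-1/2}$, so the natural length on $\Sp^k$ is $\ell=n^{-1/6}$.

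\subsection{Local Geometry}
Fix $\vu$ and use the coordinates $\vb\mapsto\exp_{\vu}(\ell\vb)$, $\vb\in\RR^k$. Second-order perturbation theory gives
\begin{equation}\label{taylor}
\xi_1(\vb)=\xi_1+\vw^\top\vb-\vb^\top\mH_n\vb+o(\|\vb\|_2^2),\qquad
\mH_n=\frac{n^{1/3}\lambda_1}2\mI-\sum_{j\ge2}\frac{\vg_j\vg_j^\top}{\xi_1-\xi_j}.
\end{equation}
Here $\vw$ and $\vg_j$ collect the $(1,1)$ and $(1,j)$ entries of $\sqrt n\,\mW(\vv)$ in an eigenbasis of $\mW(\vu)$, as $\vv$ runs over an orthonormal basis of $\vu^\perp$. Thus $\vw\sim\mathcal N(\mathbf 0,2\mI_k)$, the vectors $\vg_j\sim\mathcal N(\mathbf 0,\mI_k)$, and the spectrum are all independent.

The two terms of $\mH_n$ cancel to leading order. To describe what remains, take the $\vg_j$ independent of the Airy$_1$ process and set
\begin{equation}\label{H}
\Xi_L(a)=\sqrt{L/2}-\sum_{j\ge2}\Big(\frac1{a_1-a_j}+\frac{a_j}{L^2+a_j^2}\Big),\qquad
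\mH=\Big(\lim_{L\to\infty}\Xi_L(a)\Big)\mI-\sum_{j\ge2}\frac{\vg_j\vg_j^\top-\mI}{a_1-a_j}.
\end{equation}

\begin{Theorem}[Limit of the Hessian]\label{thm:H}
The limits in~\eqref{H} exist in probability, and $(\xi_1,\xi_2,\mH_n)$ converges in law to $(a_1,a_2,\mH)$. Moreover,
\[
\pi^{-k/2}\,\E\detp\mH_n\longrightarrow\kappa_K:=\pi^{-k/2}\,\E\detp\mH\in(0,\infty).
\]
\end{Theorem}
The proof is in Appendix~\ref{app:H}. To detect maxima in a way that survives perturbation, define
\begin{equation}\label{Delta}
\Delta_r(\vu)=\max_{B(\vu,r\ell)}\xi_1-\max_{\partial B(\vu,r\ell)}\xi_1,
\end{equation}
where $B$ denotes a closed geodesic ball. If $\Delta_r(\vu)>0$, the ball contains a local maximum.

\begin{Lemma}\label{lem:peak}
For every $\delta>0$ there are $r,\eta>0$ such that
$\liminf_n\Pr(\Delta_r(\vu)\ge\eta)\ge(\kappa_K-\delta)\,\omega_kr^k$.
\end{Lemma}
We prove this in Appendix~\ref{app:peak}.

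\subsection{Global Geometry}
Distant balls are nearly uncorrelated because their leading eigenvectors are nearly orthogonal. Passing from small overlaps to small covariances through~\eqref{cov} is Chatterjee's approach to chaos~\cite{Cha}. Let $\mW^\rho$ be the pencil built from $Z^\rho$, and let $\delta_n=C\sqrt{\log n/n}$.

\begin{Lemma}\label{lem:overlap}
For large $n$ and each $\rho\in[0,1]$, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(1)] For all $\vu$, the largest eigenvalues of $\mW(\vu)$ and $\mW^\rho(\vu)$ are within $\delta_n$ of $2$.
\item[(2)] If unit vectors satisfy $\ip{\vu}{\vv}\ge0$, $\vx_1^\top\mW(\vu)\vx_1\ge2-\delta$ and $\vx_2^\top\mW^\rho(\vv)\vx_2\ge2-\delta$, then
\[
(1-\rho\ip{\vu}{\vv})^2\ip{\vx_1}{\vx_2}^2\le8(\delta+\delta_n).
\]
\end{enumerate}
\end{Lemma}

\begin{Theorem}[Number of local maxima]\label{thm:pencil}
Let $U\subset\Sp^k$ be a Borel set with $|\partial U|=0$, and let $\mathsf L_n(U)$ count the local maxima of $\lambda_1(\mW(\cdot))$ in $U$. Then
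\[
\E\,\mathsf L_n(U)=|U|\,n^{k/6}\pi^{-k/2}\,\E\detp\mH_n,\qquad
n^{-k/6}\,\mathsf L_n(U)\to\kappa_K|U|\quad\text{in probability}.
\]
\end{Theorem}
The proofs are in Appendices~\ref{app:overlap} and~\ref{app:pencil}.

\section{Tensor Sensing}
We now return to~\eqref{loss}, with $m=m(N)$. None of the results below places an upper bound on $m$.

\subsection{Spurious Minima Persist as the Sample Size Grows}
\begin{Theorem}[Existence and location]\label{thm:exist}
Let $N\to\infty$ and $m\gg N$. Then w.h.p.:
\begin{enumerate}
\item[(1)] every spurious local minimum has $\vh\ne\mathbf 0$, a positive definite Riemannian Hessian, and
$\ip{\vx}{\vx^\star}^2+\|\vh\|_2\le C\sqrt{N/m}$;
\item[(2)] $\cnt(\Sp_-)\ge1$.
\end{enumerate}
\end{Theorem}
The proof is in Appendix~\ref{app:exist}. Equivalently, the conclusions have probability at least $1-\delta$ once $N$ and $m/N$ exceed a constant $C(K,\delta)$. By~(1), each spurious minimum attracts RGD with a small step size from an open set of starting points. The initialization hypothesis in the convergence theorem of~\cite{LQZL} therefore cannot be dropped, even for almost every start and an arbitrarily small TRIP constant.

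\subsection{The Number of Spurious Minima}
The following is our main result.
\begin{Theorem}[Law of large numbers]\label{thm:main}
Let $N\to\infty$, and let $U\subset\Sp^k$ be a Borel set with $|\partial U|=0$.
\begin{enumerate}
\item[(1)] If $m\gg N^{5/3}$, then $N^{-(K-1)/6}\,\cnt(U)\ge\kappa_K|U\cap\Sp_-|-o_\Pr(1)$.
\item[(2)] If $m\gg N^3$, then $N^{-(K-1)/6}\,\cnt(U)\to\kappa_K|U\cap\Sp_-|$ in probability.
\end{enumerate}
\end{Theorem}
Appendix~\ref{app:main} contains the proof. Taking $U=\Sp^k$ gives the constant $c_K=\kappa_K|\Sp^k|/2$ of the abstract. Part~(1) includes sample sizes far below the ambient dimension $N^2K$. Part~(2) shows that further measurements move the spurious minima toward the saddle set without changing their number to leading order.

Liang et al.~\cite{LQZL} point out that the shared factor changes the loss geometry. The next result, proved in Appendix~\ref{app:untied}, isolates its effect.
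\begin{Theorem}[Separate factors]\label{thm:untied}
Fix $N,K\ge2$, and minimize $\|\cA(\vx\circ\vx'\circ\vh)-\vy\|_2^2$ over unit vectors $\vx,\vx'$ and $\vh\in\RR^K$. The probability that this problem has a spurious local minimum tends to zero as $m\to\infty$.
\end{Theorem}

\subsection{Extension to the Noisy Case}
\begin{Theorem}[Spurious minima under noise]\label{thm:noise}
Let $\vy=\cA(\tT^\star)+\mathbf e$, where $\mathbf e\sim\mathcal N(\mathbf 0,\gamma^2\mI_m)$ is independent of $\cA$ and $\gamma>0$ is fixed. Theorems~\ref{thm:exist} and~\ref{thm:main} hold with the same $\kappa_K$, and with $C$ depending also on $\gamma$.
\end{Theorem}
The proof is in Appendix~\ref{app:noise}.

\section{Conclusion}
Sampling turns the non-strict saddles of the BDPR surrogate into strict local minima, and additional data do not remove them. Their number is governed by the spectral edge of a Gaussian matrix pencil, which gives the exponent $(K-1)/6$ and the constant $c_K$. We have proved existence for $m\gg N$ and the lower bound for $m\gg N^{5/3}$, but the matching upper bound only for $m\gg N^3$. The exact count at smaller sample sizes, the case of growing $K$, and the probability that randomly initialized RGD is trapped are not settled here. Our results concern the real Gaussian surrogate and make no claim about the structured BDPR operator.

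\begin{thebibliography}{99}\small
\bibitem{LTW} S. Li, G. Tang, M. B. Wakin, Simultaneous blind deconvolution and phase retrieval with tensor iterative hard thresholding, Asilomar Conference, 2019.
\bibitem{LQZL} X. Liang, Z. Qin, Z. Zhu, S. Li, Landscape analysis of simultaneous blind deconvolution and phase retrieval via structured low-rank tensor recovery, arXiv:2509.10834.
\bibitem{BNS} S. Bhojanapalli, B. Neyshabur, N. Srebro, Global optimality of local search for low rank matrix recovery, NeurIPS, 2016.
\bibitem{MBM} S. Mei, Y. Bai, A. Montanari, The landscape of empirical risk for nonconvex losses, Ann. Statist. 46 (2018).
\bibitem{LTW2} S. Li, G. Tang, M. B. Wakin, The landscape of non-convex empirical risk with degenerate population risk, NeurIPS, 2019.
\bibitem{WDJ} P. Wang, M. D\'iaz, L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.
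\bibitem{Fyo} Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, Phys. Rev. Lett. 92 (2004).
\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v Cern\'y, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013).
\bibitem{Sub} E. Subag, The complexity of spherical $p$-spin models: a second moment approach, Ann. Probab. 45 (2017).
\bibitem{BMMN} G. Ben Arous, S. Mei, A. Montanari, M. Nica, The landscape of the spiked tensor model, Comm. Pure Appl. Math. 72 (2019).
\bibitem{ABL} A. Auffinger, G. Ben Arous, Z. Li, Sharp complexity asymptotics and topological trivialization for the $(p,k)$ spiked tensor model, arXiv:2106.09768.
\bibitem{McK} B. McKenna, Complexity of bipartite spherical spin glasses, Ann. Inst. H. Poincar\'e Probab. Statist. 60 (2024).
\bibitem{BC} Z. Bao, G. Cipolloni, Numerical radius of non-Hermitian random matrices, arXiv:2510.02667.
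\bibitem{LS} B. Landon, P. Sosoe, Fluctuations of the overlap at low temperature in the 2-spin spherical SK model, arXiv:1905.03317.
\bibitem{RRV} J. Ram\'irez, B. Rider, B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).
\bibitem{LR} M. Ledoux, B. Rider, Small deviations for beta ensembles, Electron. J. Probab. 15 (2010).
\bibitem{BMP} P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, Comm. Math. Phys. 390 (2022).
\bibitem{AW} J.-M. Aza\"is, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.
\bibitem{Cha} S. Chatterjee, Superconcentration and Related Topics, Springer, 2014.
\bibitem{Gor} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).
\bibitem{PT} D. Panchenko, M. Talagrand, On the overlap in the multiple spherical SK models, Ann. Probab. 35 (2007).
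\bibitem{RSS} H. Rauhut, R. Schneider, \v Z. Stojanac, Low rank tensor recovery via iterative hard thresholding, Linear Algebra Appl. 523 (2017).
\end{thebibliography}

\appendix
\section{Derivation of the Riemannian Hessian}
Give $\cM_d=\{\vx\circ\vx\circ\vu:\vx\in\Sp^{d-1},\ \vu\in\Sp^k\}$ the Frobenius metric. At $\tT=\vx\circ\vx\circ\vu$, the pairs $(\va,\vb)$ with $\va\perp\vx$ and $\vb\perp\vu$ are orthonormal coordinates for the tangent vectors
\[
2^{-1/2}(\va\circ\vx+\vx\circ\va)\circ\vu+\vx\circ\vx\circ\vb.
\]
Along a geodesic, $\vx$ and $\vu$ move on great circles with velocities $\va/\sqrt2$ and $\vb$. Differentiating twice, every linear functional $L$ satisfies
\begin{equation}\label{hess}
\nabla^2L=\mGa_L-L(\tT)\mI,\qquad
\mGa_L[(\va,\vb)]=L(\va\circ\va\circ\vu)+\sqrt2\,L\big((\va\circ\vx+\vx\circ\va)\circ\vb\big).
\end{equation}
For a standard Gaussian functional $Z$, write
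\[
\mGa_Z=\mGa=\begin{pmatrix}\mGa_1&\mG\\ \mG^\top&\mathbf 0\end{pmatrix}.
\]
The variables $Z(\tT)$, $\nabla Z$, $\mGa_1$ and $\mG$ evaluate $Z$ on mutually orthogonal subspaces, so they are independent. The symmetric block $\mGa_1$ has size $d-1$ and independent $\mathcal N(0,(1+\delta_{ij})/2)$ entries. The other three are standard Gaussian.

\section{Proof of Theorem~\ref{thm:H}}\label{app:H}
\begin{proof}
Let $Y(z)=\sum_j(z-\xi_j)^{-1}-n^{1/3}$. Since $m_{\rm sc}(2+z)=1-\sqrt z+O(|z|)$, \eqref{local} gives
\begin{equation}\label{Y}
\|Y(\ii L)+\sqrt{\ii L}\|_{L^q}\le C_q(L^{-1}+Ln^{-1/3}),\qquad1\le L\le\eta_0n^{2/3}.
\end{equation}
The count $\#\{j:|\xi_j|\le L\}\le2L|\operatorname{Im}Y(\ii L)|$ therefore has $L^q$ norm at most $C_qL^{3/2}$. For larger $L$ this bound is trivial. Summing dyadically,
\begin{equation}\label{tail}
\Big\|\sum_{|\xi_j|\ge L}\xi_j^{-2}\Big\|_{L^q}\le C_qL^{-1/2},\qquad
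\|\Sigma\|_{L^q}\le C_q,\quad\text{where }\Sigma=\sum_j(1+\xi_j^2)^{-1}.
\end{equation}

Put $\Xi^{(n)}=n^{1/3}-\sum_{j\ge2}(\xi_1-\xi_j)^{-1}$, the scalar studied in~\cite{LS}. Then
\[
\mH_n=\Big(\Xi^{(n)}+\frac{\xi_1}{2n^{1/3}}\Big)\mI-\sum_{j\ge2}\frac{\vg_j\vg_j^\top-\mI}{\xi_1-\xi_j}.
\]
The real part of~\eqref{Y} gives $\|\Xi^{(n)}-\Xi_L(\xi)\|_{L^2}\le C(L^{-1}+Ln^{-1/3})$. For fixed $L$ and bounded $\xi_1$, the terms of $\Xi_L(\xi)$ are $O(\xi_j^{-2})$ as $\xi_j\to-\infty$. So are the conditional variances of the terms in the centered series. By~\eqref{tail}, both series can be truncated with an error that is small in probability, uniformly in $n$. They thus converge in law to their Airy versions, jointly with $\xi_1,\xi_2$ and for finitely many $L$ at once. Fatou's lemma gives $\|\Xi_L(a)-\Xi_{L'}(a)\|_{L^2}\le C(1/L+1/L')$. Hence $\mH$ is well defined, and letting $L\to\infty$ proves the convergence in law.

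Next let $r_j=\operatorname{Re}(\xi_1+\ii-\xi_j)^{-1}$. Then $r_1=0$, and $r_j\le(\xi_1-\xi_j)^{-1}$ for $j\ge2$. Therefore
\[
\mH_n(i,i)\le\frac{\xi_1}{2n^{1/3}}-\operatorname{Re}Y(\xi_1+\ii)-\sum_{j\ge2}(\vg_j(i)^2-1)r_j.
\]
Since $|\ii-\xi_j|\le(1+|\xi_1|)|\xi_1+\ii-\xi_j|$, both $|Y(\xi_1+\ii)-Y(\ii)|$ and $\sum r_j^2$ are at most $(1+|\xi_1|)^2\Sigma$. All moments of $\mH_n(i,i)_+$ are therefore bounded. By Hadamard's inequality, $\detp\mH_n$ is uniformly integrable, so $\E\detp\mH_n\to\E\detp\mH<\infty$.

Finally, the imaginary part of~\eqref{Y} gives $\sum_jL/(L^2+a_j^2)=\sqrt{L/2}+O_{L^2}(1/L)$. Each term is at most $\min(1,1/|a_j|)$, so $\sum_{j\ge2}(a_1-a_j)^{-1}=\infty$ almost surely. Given $a$, choose $J$ so large that
\[
\lim_L\Xi_L(a)+\sum_{j=2}^J(a_1-a_j)^{-1}>2
\]
and the centered series over $j>J$ has norm below one with positive probability. If also $\vg_2,\dots,\vg_J$ are small enough, then $\mH\succ0$. Thus $\kappa_K>0$.
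\end{proof}

\section{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
We first show that smooth edge statistics are regular in the coordinates of~\eqref{taylor}.
\begin{Lemma}\label{lem:smooth}
Let $\psi\in C_c^\infty(\RR)$ and $X_\psi(\vb)=\sum_j\psi(\xi_j(\vb))$. Every moment of the $C^3$ norm of $X_\psi$ on $\{\|\vb\|_2\le1\}$ is bounded in $n$.
\end{Lemma}
\begin{proof}
Let $\mathbf M=n^{2/3}(\mW(\vu)-2\mI)$ and $\mathbf R=(\mathbf M-z)^{-1}$. The $p$-th derivative of $\tr\mathbf R$ in $\mathbf M$ is the symmetrization of
\[
(\mathbf A_1,\dots,\mathbf A_p)\mapsto(-1)^pp!\,\tr(\mathbf R^2\mathbf A_1\mathbf R\mathbf A_2\cdots\mathbf R\mathbf A_p).
\]
Its Hilbert--Schmidt norm is at most $p!\|\mathbf R\|_F^{p+1}$, and $\|\mathbf R\|_F\le C\sqrt\Sigma/|\operatorname{Im}z|$ for bounded $z$. Apply the Helffer--Sj\"ostrand formula with a compactly supported extension satisfying $|\bar\partial\psi|\le C|\operatorname{Im}z|^{p+1}$. It bounds the $p$-th derivative of $\tr\psi(\mathbf M)$ by $C_{p,\psi}\Sigma^{(p+1)/2}$. The map $Z\mapsto\mathbf M$ is affine with Lipschitz constant $\sqrt2n^{1/6}$. Hence, by~\eqref{tail},
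\[
\E\|\nabla_Z^pX_\psi\|_{\rm HS}^2\le C_{p,\psi}\,n^{p/3}.
\]

By the Hermite expansion, $\E X_\psi(\vu)X_\psi(\vv)=c(\ip{\vu}{\vv})$, where $c$ is a power series with nonnegative coefficients and $c^{(p)}(1)=\E\|\nabla_Z^pX_\psi\|_{\rm HS}^2$. In unscaled normal coordinates, differentiate this identity $p$ times in each argument and set $\vu=\vv$. The first derivatives of $\ip{\vu}{\vv}$ vanish there, so only $c^{(j)}(1)$ with $j\le p$ appear. The result is $O(n^{p/3})$, which the rescaling multiplies by $\ell^{2p}=n^{-p/3}$. Thus every Sobolev norm on the unit ball satisfies $\E\|X_\psi\|_{H^p}^2\le C_{p,\psi}$.

Since $|X_\psi|\le C\Sigma$ pointwise, $\|X_\psi\|_{L^2}$ has bounded moments of all orders. Sobolev embedding and interpolation give
\[
\|X_\psi\|_{C^3}\le C\|X_\psi\|_{L^2}^{1-\theta}\|X_\psi\|_{H^p}^{\theta},\qquad\theta=(k+4)/p.
\]
For the $q$-th moment, choose $p$ with $\theta q\le1$ and apply the Cauchy--Schwarz inequality.
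\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Fix $A>1$ and put $\vb_*=(2\mH_n)^{-1}\vw$. Define
\[
\mathcal E=\{|\xi_1|<A,\ \xi_1-\xi_2>3/A,\ A^{-1}\mI\prec\mH_n\prec A\mI\},\qquad
\mathcal F=\{\|\vb_*\|_2\le(1-1/A)r\}.
\]
On $\mathcal E\cap\mathcal F$ we have $\|\vw\|_2\le2Ar$. Integrating the density of the independent vector $\vw$ gives
\begin{equation}\label{EF}
\Pr(\mathcal E\cap\mathcal F)\ge e^{-A^2r^2}(1-1/A)^k\,\omega_kr^k\,\pi^{-k/2}\,\E[\mathbf 1_{\mathcal E}\det\mH_n].
\end{equation}
By Theorem~\ref{thm:H} and Fatou's lemma, the lower limit of~\eqref{EF} is at least $(\kappa_K-\delta/2)\omega_kr^k$ if $A$ is large and then $r$ is small.

To control the Taylor remainder, fix two test functions for each $\zeta\in A^{-1}\mathbb Z\cap[-A-2,A]$. Let $J_\zeta=[\zeta-\frac1{2A},\zeta+\frac1{2A}]$. The function $\chi_\zeta\ge0$ equals one on $J_\zeta\cup\{A+1\}$ and is supported in $[\zeta-\frac1A,\zeta+\frac1A]\cup[A,A+2]$. The function $\psi_\zeta$ vanishes to the left of $J_\zeta$ and is the identity between $J_\zeta$ and $A+1$. Let $\mathcal R$ be the event that all the corresponding statistics have $C^3$ norm at most $r^{-1/2}$. Lemma~\ref{lem:smooth} gives $\Pr(\mathcal R^c)\le C_Ar^{k+1}$.

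On $\mathcal E\cap\mathcal R$, choose a grid point $\zeta\in[\xi_1-2/A,\xi_1-1/A)$. Then $X_{\chi_\zeta}(\mathbf 0)=0$, so $X_{\chi_\zeta}<1$ on $\|\vb\|_2\le r$ when $r$ is small. No eigenvalue can then reach $J_\zeta$ or $A+1$. By continuity, $\xi_1=X_{\psi_\zeta}$ on this ball, and so
\[
\xi_1(\vb)=\text{const}-(\vb-\vb_*)^\top\mH_n(\vb-\vb_*)+O(r^{5/2}).
\]
If $\mathcal F$ also holds, then $\Delta_r\ge r^2/A^3-Cr^{5/2}$. Take $\eta=r^2/(2A^3)$ with $r$ sufficiently small.
\end{proof}

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}
\begin{proof}
We use an elementary zero-temperature form of the coupled-system bounds for spherical spin glasses~\cite{PT}. Fix $\vu,\vv$ with $\ip{\vu}{\vv}\ge0$, put $c=\rho\ip{\vu}{\vv}$, and fix $q\in[0,1]$. On pairs of unit vectors with $\ip{\vx_1}{\vx_2}=q$, let
\[
X=\vx_1^\top\mW(\vu)\vx_1+\vx_2^\top\mW^\rho(\vv)\vx_2,\qquad
X'=\frac2{\sqrt n}\big(\ip{\vg_1}{\vx_1}+\ip{\vg_2}{\vx_2}\big).
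\]
Here $\vg_1,\vg_2$ are standard Gaussian vectors in $\RR^n$ with correlation $cq$. Let $(C_{ij})$ and $(Q_{ij})$ be the $2\times2$ matrices with unit diagonal and off-diagonal entries $c$ and $q$. For two pairs with overlaps $O_{ij}=\ip{\vx_i}{\tilde\vx_j}$, the increments of $X$ and $X'$ have variances
\[
\frac4n\sum_{i,j}C_{ij}(Q_{ij}^2-O_{ij}^2)\qquad\text{and}\qquad\frac8n\sum_{i,j}C_{ij}Q_{ij}(Q_{ij}-O_{ij}).
\]
The second exceeds the first by $\frac4n\sum C_{ij}(Q_{ij}-O_{ij})^2\ge0$. Apply the Sudakov--Fernique inequality, and write $X'$ in terms of $\vx_1\pm\vx_2$ and $\vg_1\pm\vg_2$. This gives
\[
\E\max X\le2\sum_\pm\sqrt{(1\pm q)(1\pm cq)}\le4-\tfrac14(1-c)^2q^2,
\]
where we used $2\sqrt{ab}\le a+b-(a-b)^2/8$ for $a,b\in[0,2]$.

Both $\max X$ and $\lambda_1$ are $C/\sqrt n$-Lipschitz functions of standard Gaussians, and $\E\lambda_1=2+O(n^{-2/3})$. Outside an exponentially unlikely event, all $\mW_i$ and $\mW_i^\rho$ have norm at most $3$. Both quantities are then $C$-Lipschitz in $(\vu,\vv,\arccos q)$. Concentration and a union bound over a $1/n$-net bound all deviations by $\delta_n$, which proves both claims.
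\end{proof}

\section{Proof of Theorem~\ref{thm:pencil}}\label{app:pencil}
\begin{proof}
\emph{The mean.} Almost surely, $Z$ has no degenerate critical point on $\cM_n$~\cite[Proposition 6.5]{AW}. Its local maxima then correspond bijectively to those of $\lambda_1(\mW(\cdot))$. By~\eqref{hess} and the Kac--Rice formula, $\E\,\mathsf L_n(U)=|U|\,\mathcal I_n$, where
\begin{equation}\label{In}
\mathcal I_n=(2\pi)^{-k/2}v_n\int\varphi_1(f)\,\E\detp(f\mI-\mGa)\,df,\qquad
v_n=\frac{\operatorname{vol}\{\vx\circ\vx:\vx\in\Sp^{n-1}\}}{(2\pi)^{(n-1)/2}}.
\end{equation}
Taking a Schur complement gives
\[
\detp(f\mI-\mGa)=\detp(f\mI-\mGa_1)\,\detp\big(f\mI-\mG^\top(f\mI-\mGa_1)^{-1}\mG\big).
\]
The measure $v_n\varphi_1(f)\detp(f\mI-\mGa_1)\,df\,d\Pr(\mGa_1)$ has mass one. Indeed, its mass is the Kac--Rice count of local maxima of a single quadratic form on projective space. As in~\cite{Fyo,ABC}, the determinant supplies the missing Vandermonde factors. Under this measure, $f$ and the eigenvalues of $\mGa_1$ therefore have the joint law of $\sqrt{n/2}\,(\lambda_1,\dots,\lambda_n)$. The Schur complement becomes $\sqrt2n^{1/6}\mH_n$, and so
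\begin{equation}\label{In2}
\mathcal I_n=n^{k/6}\pi^{-k/2}\,\E\detp\mH_n=(\kappa_K+o(1))\,n^{k/6}.
\end{equation}

\emph{The lower bound.} Take $r,\eta$ from Lemma~\ref{lem:peak}, and let $\Phi(\vu)=\min(1,\Delta_r(\vu)/\eta)$. Almost everywhere, its gradient in $Z$ is zero or equals $\sqrt2n^{1/6}\eta^{-1}(\tT-\tT')$, where $\tT,\tT'$ attain the two maxima in~\eqref{Delta}. For fixed $\vu,\vv$ with $0<\ip{\vu}{\vv}<1$, equation~\eqref{cov} and Lemma~\ref{lem:overlap} give
\[
|\Cov(\Phi(\vu),\Phi(\vv))|\le C_{\vu,\vv,\eta}\,n^{1/3}(\delta_n+1/n)\to0.
\]
Split a compact set $U'$ into finitely many pieces of diameter less than $\pi/2$. By dominated convergence, the integral of $\Phi$ over each piece has vanishing variance. Hence
\begin{equation}\label{ergodic}
\int_{U'}\Phi\ge(\kappa_K-\delta)\,\omega_kr^k|U'|-o_\Pr(1).
\end{equation}
Take $U'$ in the interior of $U$. For large $n$, every $\vu\in U'$ with $\Phi(\vu)>0$ is within $r\ell$ of a local maximum in $U$. The left side of~\eqref{ergodic} is thus at most $\mathsf L_n(U)\,\omega_k(r\ell)^k$. Letting $\delta\to0$ and $|U'|\to|U|$ gives $n^{-k/6}\mathsf L_n(U)\ge\kappa_K|U|-o_\Pr(1)$.

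We conclude with an elementary fact, which follows from $|X-c|=X-c+2(c-X)_+$:
\begin{equation}\label{fact}
X_n\ge0,\quad X_n\ge c-o_\Pr(1),\quad\limsup\E X_n\le c\quad\Longrightarrow\quad\E|X_n-c|\to0.
\end{equation}
Together with~\eqref{In2}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
\paragraph{Reduction to a ratio.}
For $\tT=\vx\circ\vx\circ\vu\in\cM_N$, put
\[
t=\ip{\vx}{\vx^\star},\quad s=\ip{\vu}{\vh^\star},\quad\tau=t^2s,\quad\tT^\perp=\tT-\tau\tT^\star,\quad\sigma=\sqrt{m-1}.
\]
The vector $\vy$ is independent of the restriction of $\cA$ to $(\tT^\star)^\perp$. Rotating $\vy$ onto the first axis, we may write
\[
\cA(\tT)=\big(F,\ \cB(\tT^\perp)\big),\qquad F=\|\vy\|_2\,\tau+Z(\tT^\perp),\qquad D=\|\cB(\tT^\perp)\|_2/\sigma.
\]
Here $Z$ is a standard Gaussian functional on $\RR^{N\times N\times K}$, $\cB$ is a standard Gaussian operator with $m-1$ rows, and $\|\vy\|_2,Z,\cB$ are independent. Then
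\[
2m\,g(\vx,\alpha\vu)=(\alpha F-\|\vy\|_2)^2+\alpha^2\sigma^2D^2.
\]
This is minimized at $\alpha=\|\vy\|_2F/(F^2+\sigma^2D^2)$, with value $\|\vy\|_2^2/(1+R^2/\sigma^2)$, where $R=F/D$.

A local minimum with $\vh=\mathbf 0$ would force $F$ to vanish for all nearby $\vx$ and all $\vu$, hence identically. This has probability zero. Suppose that $D>0$ away from $\pm\tT^\star$, as~\eqref{good} below ensures. Spurious local minima then correspond bijectively to \emph{positive local maxima of $R$} on $\cM_N\setminus\{\pm\tT^\star\}$, and nondegeneracy is preserved.

The density of $\|\vy\|_2\sim\chi_m$ is bounded and peaks at $\sigma$, and its logarithm has second derivative at most $-1$. It is therefore at most a constant times the $\mathcal N(\sigma,1)$ density. To prove that an event holds w.h.p., we may thus replace $\|\vy\|_2$ by $\sigma'=\sigma+Z(\tT^\star)$. From now on,
\[
F=\sigma\tau+Z(\tT).
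\]

Consider tensors $\tS$ whose first two multilinear ranks are at most $3$. By~\cite[Theorem 2]{RSS} and the covering bound used there, w.h.p.\ all of them satisfy
\begin{equation}\label{good}
\big|\sigma^{-2}\|\cB(\tS)\|_2^2-\|\tS\|_F^2\big|\le C\eps\|\tS\|_F^2,\qquad|Z(\tS)|\le C\sqrt N\|\tS\|_F.
\end{equation}
This class contains the span of $\tT^\star$ and all derivatives of any one geodesic of $\cM_N$. Put $D_0=\|\cB(\tT)\|_2/\sigma$ and $R_0=Z/D_0$. Measuring derivatives along unit-speed geodesics, polarization gives
\begin{equation}\label{C3}
\|D_0-1\|_{C^3}+\|D^2-1+\tau^2\|_{C^2}\le C\eps,\qquad
\|Z\|_{C^3}\le C\sqrt N,\qquad\|R_0-Z\|_{C^3}\le C\eps\sqrt N.
\end{equation}

\begin{proof}[Proof of part (1)]
Let $\nu=\sqrt{1-\tau^2}$, and let $\partial$ denote a unit tangential derivative. By~\eqref{good},
\begin{gather*}
F/\sigma'=\tau+O(\eps\nu),\qquad\partial F/\sigma'=\partial\tau+O(\eps),\\
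D^2=\nu^2(1+O(\eps)),\qquad D\,\partial D=-\tau\,\partial\tau+O(\eps\nu).
\end{gather*}
A critical point of $R$ satisfies $D^2\partial F=FD\,\partial D$. Substituting gives
\begin{equation}\label{crit}
\|\nabla\tau\|_2\le C\eps\nu.
\end{equation}
On the other hand,
\begin{equation}\label{gradtau}
\|\nabla\tau\|_2^2=2t^2s^2(1-t^2)+t^4(1-s^2)\ge t^4(1-t^4s^2).
\end{equation}
Hence $t^2\le C\eps$ and $|F|\le C\sqrt N$, which gives $\|\vh\|_2=\alpha\le C\eps$. Given $\cB$, the field $R$ is Gaussian and its gradient has covariance at least $D^{-2}\mI$. Its critical points are therefore almost surely nondegenerate~\cite[Proposition 6.5]{AW}.
\end{proof}

Identify the equator $\{t=0\}$ with $\cM_n$, so that $Z$ restricts to the pencil~\eqref{pencil}. For nonempty closed $U$, define
\[
V(U)=\sup_{\vu\in U}R,\qquad V_0(U)=\max_{\vu\in U,\ t=0}R_0,\qquad V_Z(U)=\max_{\vu\in U,\ t=0}Z.
\]
By Lemma~\ref{lem:overlap}(1), these are w.h.p.\ positive for all $U$ at once. For $U\subset\Sp_-$, the first supremum is attained, because $R\to-\infty$ at $-\tT^\star$.

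\begin{Lemma}\label{lem:sandwich}
Uniformly over deterministic nonempty closed $U\subset\Sp_-$, we have $0\le V(U)-V_0(U)=O_\Pr(N^{-1/2})$.
\end{Lemma}
\begin{proof}
The lower bound holds because $R=R_0$ when $t=0$. Suppose $\tau\le0$ and $R>0$. Then $0<R_0\le\sigma/2$ and $D\ge D_0-2|\tau|$, so $F=R_0D_0-\sigma|\tau|\le R_0D$. Thus $V(U)\le\max_{\vu\in U}R_0$. The law of $R_0$ is invariant under rotations of $\vx$, so its maximizer has $t=O_\Pr(N^{-1/2})$. The $\vx$-gradient vanishes there. By~\eqref{C3}, moving $\vx$ to the equator costs at most $C\sqrt Nt^2$.
\end{proof}

\begin{proof}[Proof of part (2)]
We will show that
\begin{equation}\label{depth}
\sqrt N\,\big(V_0(\Sp_-)-V_0(\partial\Sp_-)\big)\to\infty\quad\text{in probability}.
\end{equation}
Lemma~\ref{lem:sandwich} then gives $V(\Sp_-)>V(\partial\Sp_-)$ w.h.p., so $R$ has a positive local maximum with $s<0$. In the definition of $V_0$, clip $D_0$ to $[1-C\eps,1+C\eps]$. This changes nothing on~\eqref{good}.

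\emph{Step 1: the variance of $V_0(U)$ vanishes.} Condition on $\cB$. The gradient of $V_0(U)$ in $Z$ is $\tT/D_0$ at the maximizer. On the event of Lemma~\ref{lem:overlap}, this maximizer has $\vx^\top\mW(\vu)\vx\ge2-C(\eps+\delta_n)$, and likewise for $Z^\rho$. Pairs of maximizers with $\ip{\vu}{\vv}<0$ contribute nonpositively to~\eqref{cov}. Therefore
\[
\Var(V_0(U)\mid\cB)\le\frac Cn+C\int_0^1\min\Big\{1,\frac{\eps+\delta_n}{(1-\rho)^2}\Big\}d\rho\to0.
\]
Also, $\E[V_0(U)\mid\cB]$ is $C\eps$-Lipschitz in $\cB$, so its variance is at most $C\eps^2$.

\emph{Step 2: enlarging the hemisphere gains little.} Fix a two-dimensional plane in $\RR^K$. A lune of angle $\beta$ is the set of $\vu$ whose projection on the plane is zero or has argument in a given closed interval of length $\beta$. By rotation invariance, the mean of $V_0$ on a lune is a nondecreasing function $w(\beta)$. The inequality
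\[
V_0(U\cup U')+V_0(U\cap U')\le V_0(U)+V_0(U')
\]
makes $w$ midpoint concave, hence concave on $(0,2\pi)$. A hemisphere is the union of two lunes of angle $\pi/2$, so Step~1 gives $w(\pi)-w(\pi/2)=o(1)$. By concavity, $w(\pi+\phi)-w(\pi)\le o(1)\phi$.

Let $U_\theta=\{s\le\sin\theta\}$, and fix an orthonormal basis of $(\vh^\star)^\perp$. Every $\vu\in U_\theta\setminus\Sp_-$ has a coordinate of modulus at least $\cos\theta/\sqrt k$ in this basis. Hence $U_\theta$ is covered by $2k$ lunes that contain $\Sp_-$ and have angle $\pi+\arctan(\sqrt k\tan\theta)$. It follows that, for $\theta\le1/2$,
\begin{equation}\label{cap}
0\le\E\big[V_0(U_\theta)-V_0(\Sp_-)\big]\le o(1)\,\theta.
\end{equation}

\emph{Step 3: the boundary maximum can be improved.} Let $\tT_0=\vx\circ\vx\circ\vu$ attain $V_0(\partial\Sp_-)$. It depends only on the slices of $Z$ and $\cB$ orthogonal to $\vh^\star$, and we condition on those slices. The derivative $\zeta$ of $R_0$ at $\tT_0$ in the direction $(\mathbf 0,\vh^\star)$ is then centered Gaussian with variance at least $D_0^{-2}$. In the Hessian~\eqref{hess} on $\cM_n$, the column $\vg$ of $\mG$ belonging to $\vh^\star$ is standard Gaussian. The block $\mGa_1$ is the compression of $\sqrt{n/2}\,\mW(\vu)$ to $\vx^\perp$.

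Fix $A>1$, and put
\[
\iota=A^{-4},\qquad z=(1+\iota)\sqrt{2n},\qquad\va=(z\mI-\mGa_1)^{-1}\vg.
\]
W.h.p., $Z(\tT_0)\le z$, $z\mI-\mGa_1\succeq\iota\sqrt n\,\mI$, and $\|\va\|_2\le2/\iota$. The semicircle law holds uniformly in $\vu$, by concentration of Lipschitz linear statistics and a net. With interlacing, this gives
\[
\vg^\top\va=\tr(z\mI-\mGa_1)^{-1}+O_\Pr(1/\iota)=\sqrt{2n}\,\big(1+\iota-\sqrt{2\iota+\iota^2}+o_\Pr(1)\big).
\]
Consequently $\nabla^2Z[(\va,\vh^\star)]\ge\vg^\top\va-z\ge-3\sqrt{\iota N}$ w.h.p.

Follow the geodesic with velocity $\operatorname{sign}(\zeta)(\va,\vh^\star)$ for time $\theta=A/\sqrt N$. Its direction $\vu$ stays in $U_\theta$. The $\vx$-gradient of $R_0$ vanishes at $\tT_0$, so Taylor's formula and~\eqref{C3} give
\[
V_0(U_\theta)\ge V_0(\partial\Sp_-)+\theta\big(|\zeta|-2/A-o_\Pr(1)\big).
\]
By~\eqref{cap}, the left side of~\eqref{depth} is at least $A|\zeta|-2-o_\Pr(1)$. Since $A$ is arbitrary, \eqref{depth} follows.
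\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We keep the notation of Appendix~\ref{app:exist}.
\begin{proof}[Proof of part (1)]
We first show that, uniformly over deterministic nonempty closed $U\subset\Sp_-$,
\begin{equation}\label{transfer}
V(U)=V_Z(U)+o_\Pr(N^{-1/6}).
\end{equation}
By Lemma~\ref{lem:sandwich}, it suffices to prove this for $V_0$. Let
\[
P=\max_{\vu\in U,\ t=0}\big[Z-\sqrt{2n}\,(D_0-1)\big].
\]
Apply~\eqref{gordon} conditionally on $Z$, and merge the two independent Gaussian functionals. This gives
\[
\E P\le\sqrt{1+2n/\sigma^2}\;\E V_Z+\sqrt{2n}\,(1-\E\chi_{m-1}/\sigma)\le\E V_Z+CN^{3/2}/m.
\]
The maximizer of $Z$ is independent of $\cB$, so $\E|D_0-1|\le C/\sigma$ there. Evaluating at this point gives $\E(V_Z-P)_+\le C\eps$ and $V_0\ge V_Z-O_\Pr(\eps)$. Since $m\gg N^{5/3}$,
\[
\E|P-V_Z|\le C(N^{3/2}/m+\eps)=o(N^{-1/6}).
\]
Evaluating instead at the maximizer of $R_0$ gives $P-\sqrt{2n}\ge D_0(V_0-\sqrt{2n})$. Hence $V_0\le P+C\eps|P-\sqrt{2n}|$. By Lemma~\ref{lem:overlap}(1), $|V_Z-\sqrt{2n}|\le C\sqrt{\log n}$ w.h.p. This proves~\eqref{transfer}.

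Now let $U$ be as in the theorem, and let $U'$ be a compact subset of the interior of $U\cap\Sp_-$. With $r,\eta$ from Lemma~\ref{lem:peak}, define for $\vu\in U'$
\[
\widetilde\Phi(\vu)=\min\Big\{1,\ \sqrt2\,n^{1/6}\eta^{-1}\big[V(B(\vu,r\ell))-V(\partial B(\vu,r\ell))\big]\Big\}.
\]
Replacing $V$ by $V_Z$ gives exactly the function $\Phi$ of Appendix~\ref{app:pencil}. By~\eqref{transfer}, $\E|\widetilde\Phi(\vu)-\Phi(\vu)|\to0$, so~\eqref{ergodic} holds for $\widetilde\Phi$. W.h.p., every $\vu\in U'$ with $\widetilde\Phi(\vu)>0$ is within $r\ell$ of the direction of a positive local maximum of $R$. Therefore
\[
\cnt(U)\,\omega_k(r\ell)^k\ge(\kappa_K-\delta)\,\omega_kr^k|U'|-o_\Pr(1).
\]
Let $\delta\to0$ and $|U'|\to|U\cap\Sp_-|$.
\end{proof}

\begin{proof}[Proof of part (2)]
The hypothesis $m\gg N^3$ says that $N\eps\to0$. Let $\cnt'$ count the local maxima of $R$ with $\vu\in U$, $t^2\le C\eps$ and $0<F\le C\sqrt N$. By Appendix~\ref{app:exist}, $\cnt'=\cnt(U)$ w.h.p.

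Condition on any $\cB$ satisfying~\eqref{good}. In the region $t^2\le C\eps$, equations~\eqref{C3} and~\eqref{gradtau} give $\|D-1\|_{C^2}\le C\eps$. Critical points of $R$ are the zeros of $\nabla F-F\nabla\log D$. At a zero, the derivative of this vector field is $\nabla^2F-F\nabla^2D/D$. The Kac--Rice formula and~\eqref{hess} yield
\begin{multline}\label{KR}
\E[\cnt'\mid\cB]=\int_{\vu\in U,\ t^2\le C\eps}\int_0^{C\sqrt N}
\varphi_1(f-\sigma\tau)\,\varphi_{n+k}(f\nabla\log D-\sigma\nabla\tau)\\
\times\E\detp\big(f\mI+f\nabla^2D/D-\mGa-\sigma\mGa_\tau\big)\,df\,d\tT.
\end{multline}
Put $f'=f+C\eps\sqrt N$. By monotonicity, we may replace $f\mI+f\nabla^2D/D$ by $f'\mI$ for an upper bound. Since $N\eps\to0$, we also have $\varphi_1(f)\le(1+o(1))\varphi_1(f')$.

By~\eqref{hess},
\[
\mGa_\tau[(\va,\vb)]=s\ip{\va}{\vx^\star}^2+2\sqrt2\,t\ip{\va}{\vx^\star}\ip{\vb}{\vh^\star}.
\]
This form vanishes on the hyperplane $\va\perp\vx^\star$. The restriction $\mGa'$ of $\mGa$ to the hyperplane has the law of the matrix in~\eqref{In}. It is independent of the diagonal entry of $\mGa$ in the normal direction, which is $\mathcal N(0,1)$. The corresponding entry of $\mGa_\tau$ is $s(1-t^2)$. Fischer's determinant inequality therefore gives
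\[
\E\detp(f'\mI-\mGa-\sigma\mGa_\tau)\le(\sigma s_-+C\sqrt N)\,\E\detp(f'\mI-\mGa'),\qquad s_-=\max(-s,0).
\]

For the densities, put $p=\sigma|ts|$. Then $f\sigma|\tau|\le C\sqrt{N\eps}\,p$ and $\|f\nabla\log D\|_2=o(1)$. Moreover, $\|\sigma\nabla\tau\|_2^2\ge2(1-t^2)p^2$. Using $p\le1+p^2$, the product of the two densities in~\eqref{KR} is uniformly at most
\[
(1+o(1))(2\pi)^{-(n+k)/2}\varphi_1(f')\,e^{-(1-o(1))p^2}.
\]
The volume element of $\cM_N$ is $\sqrt2(1-t^2)^{(N-3)/2}dt$ times that of the equator $\cM_n$. Comparing with~\eqref{In}, we obtain
\begin{align*}
\E[\cnt'\mid\cB]&\le(1+o(1))\,\mathcal I_n\int_U\frac1{\sqrt\pi}\int_{t^2\le C\eps}(\sigma s_-+C\sqrt N)\,e^{-(1-o(1))\sigma^2s^2t^2}\,dt\,d\vu\\
&\le(1+o(1))\,\mathcal I_n\big(|U\cap\Sp_-|+C\sqrt{N\eps}\big).
\end{align*}
By~\eqref{In2}, this is $(\kappa_K|U\cap\Sp_-|+o(1))N^{k/6}$. To finish, apply part~(1) and~\eqref{fact} to $N^{-k/6}\cnt'$ multiplied by the indicator that $\cB$ satisfies~\eqref{good}.
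\end{proof}

\section{Proof of Theorem~\ref{thm:untied}}\label{app:untied}
\begin{proof}
The reduction in Appendix~\ref{app:exist} and the derivation of~\eqref{crit} apply to the manifold of unit tensors $\vx\circ\vx'\circ\vu$. As $N$ is fixed, the constants are now $O_\Pr(1)$, and $\eps$ is of order $1/\sigma$. We have $\tau=t_1t_2t_3$, where $t_1,t_2,t_3$ are the overlaps of the factors with their targets, labeled so that $|t_1|\le|t_2|\le|t_3|$. The estimates below hold uniformly over all local maxima of $R$.

Since $\|\nabla\tau\|_2^2\ge(1-t_1^2)t_2^2t_3^2$ and $0<\nu^2\le3(1-t_1^2)$, equation~\eqref{crit} gives $t_2t_3=O_\Pr(1/\sigma)$. Thus $t_1,t_2=o_\Pr(1)$ and $F=O_\Pr(1)$. At the point in question, $D-1$ and its first two derivatives are $O_\Pr(1/\sigma)$. The second-order condition then gives $\sigma\nabla^2\tau\preceq O_\Pr(1)\mI$.

Rotate the two factors with overlaps $t_1,t_2$ toward their targets. On this plane, $\nabla^2\tau$ has diagonal entries $-\tau$ and off-diagonal entry $t_3\sqrt{(1-t_1^2)(1-t_2^2)}$. Hence all three overlaps are $O_\Pr(1/\sigma)$, and $\nabla\tau=O_\Pr(\sigma^{-2})$. The first-order condition now yields
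\[
\|\nabla Z\|_2+|\ip{\vx}{\vx^\star}|=O_\Pr(1/\sigma).
\]
However, the dimension of the standard Gaussian vector $\nabla Z$ exceeds that of the hypersurface $\vx\perp\vx^\star$. Almost surely it has no zero there~\cite[Proposition 6.11]{AW}. The left side therefore has a positive minimum over the compact manifold, and the law of this minimum does not depend on $m$. So w.h.p.\ $R$ has no local maximum.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
\begin{proof}
Append one coordinate to the tensor space, and let $\mathbf e/\gamma$ be the corresponding column of $\cA$. With $\varrho=(1+\gamma^2)^{-1/2}$, the vector $\varrho\vy$ is a noiseless measurement of the unit vector $\varrho(\tT^\star,\gamma)$. The reduction of Appendix~\ref{app:exist}, including~\eqref{good}--\eqref{crit}, holds with $\tau=\varrho t^2s$.

By~\eqref{gradtau}, every critical point satisfies $t^4(1-t^4s^2)\le C\eps^2$. So either $t^2\le C\eps$, or $\tT$ is within $C\eps$ of $\pm\tT^\star$. Near $-\tT^\star$ we have $F<0$. Near $\tT^\star$, the function $R/\sigma$ is within $C\eps$ in $C^2$ of $\tau/\sqrt{1-\tau^2}$. The latter has Hessian $-\varrho(1-\varrho^2)^{-3/2}\mI$ at $\tT^\star$, so this neighborhood contains at most one critical point. That point is the global maximum, because $R(\tT^\star)$ has order $\sigma$ while $R\le C\sqrt N$ where $t^2\le C\eps$.

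The spurious minima thus again correspond to the positive local maxima of $R$ with $t^2\le C\eps$. The fields $R_0$ and $Z$ do not involve $\varrho$. The remaining arguments of Appendices~\ref{app:exist} and~\ref{app:main} apply with $\sigma s$ replaced by $\varrho\sigma s$, and $\varrho$ cancels in the final Gaussian integral over $t$.
\end{proof}
\end{document}
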